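# A Regret Bound for Every User in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of bandits with arbitrary user frequencies, with no gap between clusters and no regularity of the items. Suppose user $i$ has frequency $p_i$ and is the $r_i$-th most frequent member of her unknown cluster. We give an algorithm under which her own regret is $\tilde O\big(\sqrt{\min\{L,d\}\,(1+d/r_i)\,p_iT}\big)$, where $d$ is the dimension and $L$ is the number of items per round. For bounded $L$ and clusters that are not too rare, the resulting total regret is optimal up to logarithms for every frequency distribution. Under the assumptions of Li et al. (2019), a variant improves both terms of their bound, up to logarithms. The algorithms are not computationally efficient.

## 1 Introduction

Linear bandits are a standard model of recommendation from feedback. Learning a separate $d$-dimensional weight vector for each user is wasteful when many users have the same taste. Online clustering of bandits (Gentile et al., 2014) therefore assumes that the $n_u$ users form $m$ unknown clusters, each with one weight vector.

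Li et al. (2019) extended this model to non-uniform user frequencies. Up to logarithms, their main theorem bounds the regret of their algorithm SCLUB by

$$
\sum_{j=1}^m d\sqrt{p^jT}+\frac1{\gamma_p^2}+\frac{n_u}{\gamma^2\lambda_x^3}. \tag{1}
$$

Here $p^j$ is the frequency of cluster $j$, $\gamma$ and $\gamma_p$ are gaps between weight vectors and between frequencies, and $\lambda_x\le 1/d$ is the least eigenvalue of the second moment of the items.

This bound has two limitations. (a) It rests on recovering the clusters, which needs gaps, regular items, and at least $d^2$ visits per user before the bound says anything. (b) It controls only a sum, so it does not say whether a particular user gains or loses from collaboration.

To address (a), we never form clusters. Each user instead receives a prior made from the posteriors of other users. For (b), the difficulty is that the right amount of exploration depends on how many peers a user has, which is unknown. We let each user explore little at first, and more only when a test finds her estimate poor.

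Our contributions are as follows.

1. We bound the regret of every user, with all three assumptions of Li et al. (2019) removed. The dimension $d$ is replaced by $1+d/r_i$, and the bound depends on neither $m$ nor $n_u$ (Theorem 1).
2. We prove a lower bound for every frequency distribution. It matches the total regret up to logarithms and a factor $\sqrt{\min\{L,d\}}$ (Theorem 2).
3. We give variants that use the earlier assumptions when they hold. One replaces (1) by $\sum_j\sqrt{dp^jT}+n_u\sqrt{d/\lambda_x}/\gamma$ (Theorems 3 and 4).
4. We show that protecting every user can cost order $\sqrt{n_uT}$ even when there is only one cluster (Theorem 5).

### 1.1 Related work

The closest works are Gentile et al. (2014), Li et al. (2019) and Li et al. (2025). The last keeps only the eigenvalue part of item regularity. For uniform users it obtains $\tilde O(d\sqrt{mT}+n_ud/(\gamma^2\lambda_x))$ with known $\gamma$, and $\tilde O(d\sqrt{mT}+n_ud/(\gamma^5\lambda_x^2))$ with unknown $\gamma$. Ghosh et al. (2021) give per-user bounds, including for poorly separated clusters. They assume item regularity and serve all users in every round, and their bounds have a term exponential in the inverse square root of the cluster's share of users.

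Another line studies clustered users with a fixed set of $K$ unstructured arms (Pal et al., 2023; Lee et al., 2023). There, Lu and Zhang (2026) obtain total regret $\tilde O(\sqrt{m(n_u+K)T})$ for known $m$, arbitrary frequencies and no gap.

Several of our tools are borrowed.

- The exploration policy is the log-determinant barrier of Foster et al. (2020). Its analysis by phases follows Simchi-Levi and Xu (2022).
- Mixing past posteriors is due to Bousquet and Warmuth (2002). Abernethy et al. (2007) and Koolen et al. (2012) applied it to multitask learning. We bound a posterior's error as in Zhang (2006).
- That residual error is cheaper to detect than to remove underlies Kong and Valiant (2018) and the bandit model selection of Foster et al. (2019). Krishnamurthy et al. (2021) also set exploration rates by tests.
- Theorem 3 uses the known fact that diverse items let greedy play explore (Bastani et al., 2021).

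The new ingredients are a test that works for all unknown groups of users at once, and a schedule that turns guarantees for groups into guarantees for individuals.

## 2 Model and Problem Definitions

In round $t\le T$, a user $i_t\in[n_u]$ is drawn from an unknown distribution $p$. A list $D_t$ of $L$ items is drawn i.i.d. from an unknown distribution $\rho$ on the unit ball of $\mathbb R^d$. These draws are independent of each other and of the past. The learner sees them, selects $x_t\in D_t$, and receives $y_t=\theta_{i_t}^\top x_t+\varepsilon_t$. The weight vectors are unknown and satisfy $\|\theta_i\|\le1$. Given the past, $i_t$, $D_t$ and $x_t$, the noise is centered and $R$-sub-Gaussian.

The regret of user $i$ and the total regret are

$$
R_i(T)=\mathbb E\sum_{t:\,i_t=i}\Big(\max_{x\in D_t}\theta_i^\top x-\theta_i^\top x_t\Big),\qquad R(T)=\sum_iR_i(T).
$$

A set of users is *homogeneous* if they share a weight vector. The clusters are the maximal homogeneous sets, and their total frequencies are $p^1,\dots,p^m$. Define

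$$
r_i=\big|\{i':\theta_{i'}=\theta_i,\ p_{i'}\ge p_i\}\big|,\qquad \kappa=\min\{L,d\},\qquad \phi(t)=\min\{t,\sqrt t\}.
$$

If frequencies are equal within a cluster, then $r_i$ is the size of that cluster.

For comparison, we list the assumptions of Li et al. (2019). Theorem 1 uses none of them.

**Weight gap.** Distinct weight vectors are at least $\gamma$ apart. We take $\gamma\le2$.

**Item regularity.** The matrix $\Sigma=\mathbb E_\rho[xx^\top]$ has least eigenvalue $\lambda_x>0$. For each unit vector $v$, the variable $Z=(v^\top x)^2$ satisfies $\mathbb P(|Z-\mathbb EZ|>a)\le2e^{-a^2/2\sigma^2}$ for all $a>0$, with $\sigma^2\le\lambda_x^2/(8\ln 4L)$.

**Frequency gap.** Frequencies are equal within clusters, and distinct frequencies are at least $\gamma_p$ apart.

A *policy* $\pi$ maps an item list to a distribution on its items. For the item $x$ that $\pi$ selects from a random list, put

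$$
\mu_\pi=\mathbb E[x],\qquad \Sigma_\pi=\mathbb E[xx^\top],\qquad \Delta_i(\pi)=\max_{\pi'}\theta_i^\top(\mu_{\pi'}-\mu_\pi).
$$

We write $\|v\|_M^2=v^\top Mv$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides powers of $1+R$ and of $\ln(2dT)$.

## 3 Algorithm

We call the algorithm MCLUB, for mixture-based clustering of bandits. It is given only $T,R,d,L$. Set

$$
\Lambda=\lceil32\ln(2dT)\rceil,\quad J=\lceil\log_2d\rceil+1,\quad k_\ell=2^\ell\Lambda,\quad B=1+R\sqrt{6\ln(2T)}.
$$

Each reward $y$ is replaced by a random sign whose mean is $y/B$ clipped to $[-1,1]$. This removes differences between the noise laws of users in one cluster. In the rest of this section, $y$ denotes the sign.

For a vector $\vartheta$ and $\eta>0$, the policy $q[\vartheta,\eta]$ maps a list $D$ to the distribution $q$ on $D$ that maximizes

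$$
\eta\sum_xq(x)\,\vartheta^\top x+\ln\det\sum_xq(x)\,xx^\top. \tag{2}
$$

The determinant is taken on the span of $D$, and ties go to the $q$ of least norm.

The algorithm maintains several *pools* of users. Each pool has a level and its own copy of all user variables. Pools share no data.

> **Algorithm 1: MCLUB.** For phases $s=1,2,\dots$, until round $T$:
>
> 1. Open a pool at level 1 that contains all users, with $\hat\theta_i=0$.
> 2. In every pool, mark all members unchecked and set $h_i=1$.
> 3. For windows $u=1,\dots,J$, each of $2^s$ rounds:
>    - In the pool at level $\ell$, member $i$ has policy $q_i=q\big[\hat\theta_i,\sqrt{\kappa2^\ell/h_i}\big]$.
>    - Serve the $a$-th visit of user $i$ in this window with her policy from the highest level $\ell$ whose pool contains her and which has $3k_\ell<a$. If there is none, select any item.
>    - At the end of the window, the pool at level $\ell$ removes all members who made fewer than $6k_\ell$ visits in the window. It runs **Estimate** and **Test**, with $h=2^{u-1}$, on the set $U$ of remaining unchecked members.
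>    - A user who passes stores $\theta_i'$ and becomes checked. A user who fails doubles $h_i$.
> 4. In every pool, checked members replace $\hat\theta_i$ by the stored vector, and the level increases by one.

Fix a pool at level $\ell$ and let $k=k_\ell$. For $i\in U$, visits $3k+1,\dots,6k$ were served by this pool. Divide them into three consecutive folds of size $k$. For fold $f$ define

$$
M_{i,f}=\sum xx^\top,\qquad Q_{i,f}(\vartheta)=\tfrac12\sum(y-\vartheta^\top x)^2.
$$

Both subroutines use one recursion, in which each user leaves a small part of her posterior in the prior of later users.

> **Algorithm 2: Mix.** The input is a distribution $W=W_0$ on a finite set, and a score function $g_i$ on that set for each $i\in U$. Let $\beta=1/(T+1)$. For $i\in U$ in uniformly random order, set
> $$G_i=\ln\sum_aW(a)e^{g_i(a)},\qquad P_i(a)=W(a)e^{g_i(a)-G_i},\qquad W\leftarrow(1-\beta)W+\beta P_i.$$

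> **Algorithm 3: Estimate.** Let $W_0$ be uniform on a fixed $1/T$-net of the unit ball, contained in the ball and of size at most $(3T)^d$. Run Mix with $g_i=-\frac12Q_{i,1}$. Let $\theta_i'$ be the mean of $P_i$.

> **Algorithm 4: Test.** For every nonempty $S\subseteq U$ and every $i\in U$, put
> $$H_S=\sum_{i'\in S}(\Lambda I+M_{i',2}),\qquad\tilde\theta_S=H_S^{-1}\sum_{i'\in S}\ \sum_{\text{fold 2 of }i'}yx,$$
> $$\alpha_S=\tfrac18\min\Big\{1,\sqrt{h|S|/d}\Big\},\qquad\vartheta_{i,S}=\theta_i'+\alpha_S(\tilde\theta_S-\theta_i').$$
> Run Mix on the nonempty subsets of $U$, with $W_0(S)\propto T^{-|S|}$ and $g_i(S)=Q_{i,3}(\theta_i')-Q_{i,3}(\vartheta_{i,S})$. User $i$ passes if $G_i\le120h\Lambda$.

The test asks whether a short step toward the ridge estimate of some group improves the fit on fresh data. A short step can reveal an error even when that ridge estimate is less accurate than $\theta_i'$.

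## 4 Results

**Theorem 1.** *For all $p$, $\rho$ and weight vectors, MCLUB satisfies, for every user $i$,*

$$
R_i(T)\le C(1+R)\ln(2d)\ln(2dT)\,\sqrt{\kappa\Big(1+\frac d{r_i}\Big)p_iT}. \tag{3}
$$

*Consequently,*

$$
R(T)=\tilde O\Big(\sum_{j=1}^m\sqrt{\kappa\, d\,p^jT}+\sqrt\kappa\sum_{i=1}^{n_u}\phi(p_iT)\Big). \tag{4}
$$

**Proof (sketch).** Ignore logarithms, and let $E_i$ be $k$ times the mean squared prediction error of $\theta_i'$. A user who passes at value $h$ contributes about $\sqrt{\kappa/k}\,(\sqrt h+E_i/\sqrt h)$ to the regret per visit.

Any $n$ users of one cluster have $\sum E_i\lesssim d+n$. Hence only $O(d/h)$ of them reach a value $h>1$. If $n$ of them pass at $h$, the test certifies the sharper bound $\sum E_i\lesssim hn+\sqrt{hnd}$. Their contributions therefore sum to at most $\sqrt{\kappa/k}\,(n+\sqrt{nd})$.

Members of one cluster in a pool are exchangeable, so they share this sum equally in expectation. A thinning argument then replaces $n$ by $r_i$. The full proof is in Appendix A. $\square$

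### 4.1 Discussions

By Cauchy–Schwarz, (4) is $\tilde O(\sqrt{\kappa(md+n_u)T})$. For bounded $L$ and $n_u\ge md$, it is nontrivial once the average user has made polylogarithmically many visits. The bounds of Li et al. (2019, 2025) need at least $d^2/\gamma^2$ visits, up to constants.

First, neither sum in (4) can be improved beyond logarithms when $L$ is bounded.

**Theorem 2.** *Let $L\ge2$ and let the noise be standard Gaussian. Fix any $p$ and any partition of the users into cells with frequencies $p^j\ge d^2/T$. For every algorithm, even one that knows $p$ and the cells, there is an instance with at most two weight vectors per cell on which*

$$
R(T)\ge c\sum_j\sqrt{dp^jT}+\frac c{\ln(2T)}\sum_i\phi(p_iT).
$$

On such an instance, the sum of $\sqrt{p^j}$ over the true clusters is at most $\sqrt2$ times the sum over the cells. So (4) matches Theorem 2 within a factor $\tilde O(\sqrt\kappa)$.

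Second, we compare with (1) under its own assumptions. Call $\rho$ *$(\nu,\lambda)$-regular* if, for every vector $\vartheta$, the policy $q$ that maximizes $\vartheta^\top x$ with uniform tie-breaking satisfies

$$
\Sigma_q\succeq\lambda I\qquad\text{and}\qquad\mu_\pi\mu_\pi^\top\preceq\nu\Sigma_q\ \text{ for all policies }\pi.
$$

Here $\nu\ge1$ and $\lambda>0$. Item regularity implies $(4,0.4\lambda_x)$-regularity. The weakening matters, because item regularity, read literally, forces $d=1$. In contrast, for $L=2$ every centrally symmetric $\rho$ with $\lambda_x>0$ is $(2,\lambda_x)$-regular, in any dimension. Appendix B proves these three facts.

Let $\gamma_i$ be the distance from $\theta_i$ to the nearest different weight vector, with $\gamma_i=2$ if $m=1$.

**Theorem 3.** *If $\rho$ is $(\nu,\lambda)$-regular, a variant of MCLUB that is also given $\lambda$ satisfies, for every $i$,*

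$$
R_i(T)=\tilde O\Big(\sqrt{\nu\, d\,p_iT/r_i}+\min\Big\{\sqrt{\nu p_iT},\ \frac{\sqrt{\nu d/\lambda}}{\gamma_i}\Big\}\Big).
$$

*In particular, under item regularity and an unknown weight gap $\gamma$, for every $p$,*

$$
R(T)=\tilde O\Big(\sum_j\sqrt{dp^jT}+\frac{n_u\sqrt d}{\gamma\sqrt{\lambda_x}}\Big).
$$

Relative to (1), the first term gains a factor $\sqrt d$, the term $1/\gamma_p^2$ disappears, and the last term is at most $n_u/(\gamma\lambda_x)$.

Third, in the known-gap setting of Li et al. (2025), each user can pay the smaller of their cost and ours.

**Theorem 4.** *Suppose $\Sigma\succeq\lambda_xI$ and the weight gap holds, with $\lambda_x$ and $\gamma$ known. For every $p$, a variant of MCLUB satisfies*

$$
R(T)=\tilde O\Big(\sum_jd\sqrt{p^jT}+\sum_i\min\Big\{\sqrt{\kappa p_iT},\ \frac d{\gamma^2\lambda_x}\Big\}\Big).
$$

Fourth, one regime remains in which an earlier clustering bound can be smaller than ours. With an unknown gap, only the eigenvalue assumption, and very large $T$, the total regret of Li et al. (2025) can be below (4). In general, such a total is incompatible with a guarantee like (3).

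**Theorem 5.** *Let $d=1$, let $\rho$ be uniform on $\{0,1\}$, and let $L\ge\log_2(8T)$. Let $p$ be uniform and the noise standard Gaussian. Suppose an algorithm has $R_i(T)\le A\sqrt{T/n_u}$ for all users and all weight vectors, where $T/n_u\ge81A^2$. Then $R(T)\ge\sqrt{n_uT}/(72A)$ on some instance with a single cluster.*

## 5 Conclusions and Future Work

Without gaps or item regularity, each user can learn as if the dimension were divided among the members of her cluster who are at least as frequent as she is. Infrequent users thus benefit from frequent ones, and no user's guarantee depends on other clusters. This is one form of the asymmetric sharing that Li et al. (2019) proposed as future work.

Our results are statistical. MCLUB enumerates a net and all subsets of a pool, so it takes exponential time, and we report no experiments. We leave open what polynomial time allows, and the exact dependence on $L$.

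## A Proof of Theorem 1

We begin by reducing to sign rewards. The conditional mean of the random sign differs from $\theta_{i_t}^\top x_t/B$ by at most

$$
\frac1B\int_{B-1}^\infty2e^{-a^2/2R^2}\,da\le T^{-3}.
$$

In the *sign model*, the reward is a fresh sign with mean exactly $\theta_{i_t}^\top x_t/B$. The actual run and the run in this model are within total variation $T^{-2}$, so their expected regrets differ by at most $2/T$.

We work in the sign model, write $\theta_i$ for $\theta_i/B$, and multiply the regret by $B$ at the end. The noise is now 1-sub-Gaussian by Hoeffding's lemma. Lemmas 7 and 8 are conditional on the whole arrival sequence $(i_t)$, which determines the members of every pool at all times.

Measure the quality of an estimate by

$$
b_i(\vartheta)=\sup_\pi\Big\{|(\vartheta-\theta_i)^\top\mu_\pi|-\tfrac12\Delta_i(\pi)\Big\}\ge0.
$$

**Lemma 6.** *Let $q=q[\vartheta,\eta]$ and $b=b_i(\vartheta)$. For every vector $v$,*

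$$
\Delta_i(q)\le\frac{2\kappa}\eta+4b,\qquad b_i(\theta_i+v)\le\frac b4+\frac\kappa{8\eta}+2\eta\|v\|_{\Sigma_q}^2.
$$

**Proof.** Fix $D$, and let $\bar x$ and $H$ be the first and second moments of $q(D)$. At the maximizer of (2), each partial derivative is at most the $q$-average of the partial derivatives. Since the span of $D$ has dimension at most $\kappa$, this gives

$$
\|x\|_{H^{-1}}^2\le\kappa+\eta\,\vartheta^\top(\bar x-x)\qquad(x\in D),
$$

with the inverse taken on the span. Also $|v^\top x|\le\|v\|_H\|x\|_{H^{-1}}$. Taking expectations and using Cauchy–Schwarz, every policy $\pi$ satisfies

$$
\vartheta^\top(\mu_\pi-\mu_q)\le\kappa/\eta,\qquad(v^\top\mu_\pi)^2\le\eta\|v\|_{\Sigma_q}^2\big(\kappa/\eta+\vartheta^\top(\mu_q-\mu_\pi)\big).
$$

The first inequality with an optimal $\pi$ gives $\Delta_i(q)\le\kappa/\eta+2b+\frac12\Delta_i(q)$, which is the first claim.

The definition of $b$ gives $\vartheta^\top(\mu_q-\mu_\pi)\le\frac32\Delta_i(\pi)+2b$. Insert this in the second inequality and use $\sqrt{aa'}\le2a+a'/8$:

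$$
|v^\top\mu_\pi|\le2\eta\|v\|_{\Sigma_q}^2+\frac\kappa{8\eta}+\frac3{16}\Delta_i(\pi)+\frac b4.
$$

The second claim follows. $\square$

Next consider one window of one pool. For $i\in U$ put

$$
V_i=\Lambda I+k\Sigma_{q_i},\qquad E_i=\|\theta_i'-\theta_i\|_{V_i}^2.
$$

**Lemma 7.** *Let the policies $q_i$ be arbitrary but fixed at the start of the window. With probability $1-O(T^{-3})$, every homogeneous $S\subseteq U$, of size $n$, satisfies the following.*

*(a) $\sum_{i\in S}E_i\le(16d+40n)\Lambda$.*

*(b) If all users in $S$ fail, then $n<d/h$.*

*(c) If all users in $S$ pass, then $\sum_{i\in S}E_i\le C\Lambda\big(hn+\sqrt{hnd}\big)$.*

**Proof.** We may assume that $U$ and $S$ are nonempty. Then $|U|\le T$ and $k\le T$.

*Designs.* For one fold, apply Lemma 11 to the $k$ matrices $V_i^{-1/2}xx^\top V_i^{-1/2}$ together with $\Lambda$ copies of $V_i^{-1}$. Except with probability $6dTe^{-\Lambda/8}$, all users and folds satisfy

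$$
\tfrac12V_i\preceq\Lambda I+M_{i,f}\preceq2V_i. \tag{5}
$$

In particular, for $\|v\|\le2$,

$$
\tfrac12\|v\|_{V_i}^2-4\Lambda\le\|v\|_{M_{i,f}}^2\le2\|v\|_{V_i}^2. \tag{6}
$$

Condition on the selected items, assumed to satisfy (5), and on the two random orders. The policies do not change within the window, so the noises remain independent. The vector $\zeta_{i,f}=\sum(y-\theta_i^\top x)x$, summed over fold $f$, satisfies

$$
\mathbb Ee^{v^\top\zeta_{i,f}}\le e^{\|v\|_{M_{i,f}}^2/2},\qquad Q_{i,f}(\theta_i+v)-Q_{i,f}(\theta_i)=\tfrac12\|v\|_{M_{i,f}}^2-v^\top\zeta_{i,f}. \tag{7}
$$

*Part (a).* Adding a constant to $g_i$ changes neither $P_i$ nor $W$. So in Estimate we may take $g_i(a)=\frac12(Q_{i,1}(\theta_i)-Q_{i,1}(a))$. By (7),

$$
\mathbb E\exp\big(g_i(a)+\tfrac18\|a-\theta_i\|_{M_{i,1}}^2\big)\le1.
$$

The distribution $W$ that user $i$ receives is independent of $\zeta_{i,1}$. By Markov's inequality, except with probability $e^{-\Lambda}$,

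$$
e^{G_i}\sum_aP_i(a)\exp\big(\tfrac18\|a-\theta_i\|_{M_{i,1}}^2\big)\le e^\Lambda.
$$

Jensen's inequality then gives $\frac18\|\theta_i'-\theta_i\|_{M_{i,1}}^2\le\Lambda-G_i$.

Let $a$ be a net point within $1/T$ of the weight vector of $S$. Residuals are at most 2 in absolute value, so $|g_i(a)|\le k/T\le1$ for $i\in S$. Lemma 9 yields

$$
-\sum_{i\in S}G_i\le n+d\ln(3T)+n\ln(T+1)+1\le(d+n)\Lambda.
$$

Hence $\sum_S\|\theta_i'-\theta_i\|_{M_{i,1}}^2\le8(d+2n)\Lambda$, and (6) gives (a).

*Part (b).* From here on, $g_i$ and $G_i$ refer to Test. Let $\vartheta$ be a point of the unit ball determined by folds 1 and 2. By (6), (7) and Lemma 10(a), except with probability $2e^{-\Lambda}$,

$$
\tfrac18\|\vartheta-\theta_i\|_{V_i}^2-3\Lambda\le Q_{i,3}(\vartheta)-Q_{i,3}(\theta_i)\le2\|\vartheta-\theta_i\|_{V_i}^2+\Lambda. \tag{8}
$$

The vectors $\vartheta_{i,S'}$ and the distribution $W$ that user $i$ receives are independent of $\zeta_{i,3}$. By (7) and Markov's inequality, except with probability $e^{-\Lambda}$,

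$$
\sum_{S'}W(S')\,e^{Q_{i,3}(\theta_i)-Q_{i,3}(\vartheta_{i,S'})}\le e^\Lambda.
$$

Together with (8) for $\vartheta=\theta_i'$, this gives $G_i\le2E_i+2\Lambda$. A user who fails therefore has $E_i>59h\Lambda$. If all of $S$ fails, (a) gives $59hn<16d+40n$, and so $n<d/h$.

*Part (c).* Fix a homogeneous $S$ with weight vector $\theta$, without conditioning on who passes. Write

$$
\alpha=\alpha_S,\quad H=H_S,\quad M_i=M_{i,3},\quad M=\sum_{i\in S}M_i,\quad \zeta=\sum_{i\in S}\zeta_{i,2},
$$

$$
v_i=\theta_i'-\theta,\quad\xi=\tilde\theta_S-\theta,\quad X=\sum_{i\in S}\|v_i\|_{M_i}^2,\quad z=\sum_{i\in S}M_iv_i.
$$

By (5), $M\preceq4H$. Thus $u^\top z\le\|u\|_M\sqrt X\le2\|u\|_H\sqrt X$ for all $u$, which means $\|z\|_{H^{-1}}\le2\sqrt X$. Also $\xi=H^{-1}(\zeta-n\Lambda\theta)$, and $\|n\Lambda\theta\|_{H^{-1}}^2\le n\Lambda$ because $H\succeq n\Lambda I$.

The vector $z$ depends only on the items and the noise of fold 1, so it is independent of $\zeta$. Apply both parts of Lemma 10 with $t=n\Lambda$. Except with probability $2e^{-n\Lambda}$,

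$$
\|\xi\|_H^2\le4d+10n\Lambda, \tag{9}
$$

$$
\xi^\top z\le2\sqrt X\,(\sqrt2+1)\sqrt{n\Lambda}\le X/4+24n\Lambda. \tag{10}
$$

The gain of the test comes from the absence of $d$ in (10).

Let $w_i=\alpha(\xi-v_i)$, so that $\vartheta_{i,S}=\theta+v_i+w_i$. By (7),

$$
g_i(S)=-v_i^\top M_iw_i-\tfrac12\|w_i\|_{M_i}^2+w_i^\top\zeta_{i,3}.
$$

The $w_i$ are independent of the noise of fold 3. Apply Lemma 10(a) to the stacked vector $(\zeta_{i,3})_{i\in S}$. Except with probability $e^{-n\Lambda}$,

$$
\sum_{i\in S}w_i^\top\zeta_{i,3}\ge-\tfrac12\sum_{i\in S}\|w_i\|_{M_i}^2-n\Lambda.
$$

Moreover, $\sum_S\|w_i\|_{M_i}^2\le2\alpha^2(X+\|\xi\|_M^2)$. Using (9), (10), $\alpha\le1/8$ and $\alpha^2d\le hn/64$, we obtain

$$
\begin{aligned}
\sum_{i\in S}g_i(S)&\ge\alpha X-\alpha\big(X/4+24n\Lambda\big)-2\alpha^2\big(X+16d+40n\Lambda\big)-n\Lambda\\
&\ge\alpha X/2-6hn\Lambda.
\end{aligned}
$$

The normalizing constant of $W_0$ is at most $(1+1/T)^T\le e$. Lemma 9, applied with $a=S$, therefore gives $\sum_Sg_i(S)\le\sum_SG_i+n\Lambda$. If all of $S$ passes, then $\alpha X/2\le127hn\Lambda$. Hence $X\le C\Lambda\max\{hn,\sqrt{hnd}\}$, and (6) gives (c).

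There are at most $T^n$ sets of size $n$. The total failure probability is at most

$$
6dTe^{-\Lambda/8}+4Te^{-\Lambda}+3\sum_{n\ge1}T^ne^{-n\Lambda}=O(T^{-3}).\qquad\square
$$

**Lemma 8.** *Fix a pool and put $\epsilon_\ell=\sqrt{\kappa2^{-\ell}}$. With probability $1-O(T^{-2})$, the following holds at the start of every window. If the pool is at level $\ell$, every homogeneous set $S$ of $n$ members satisfies*

$$
\sum_{i\in S}\Delta_i(q_i)\le C\epsilon_\ell\big(n+\sqrt{Jdn}\big).
$$

**Proof.** Assume that Lemma 7 holds in all of the pool's windows, of which there are at most $T$. Since $2^{J-1}\ge d$, part (b) shows that every member who completes a phase becomes checked in it. Let $\Phi=n+\sqrt{Jdn}$.

At any time in the current phase or an earlier one, let $n_h$ count the users of $S$ with $h_i=h$. For $h\ge2$ these users all failed at $h/2$, so $n_h<2d/h$. Cauchy–Schwarz over the $J$ values of $h$ gives

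$$
\sum_{i\in S}\sqrt{h_i}\le n+\sum_{h\ge2}\sqrt{2dn_h}\le\sqrt2\,\Phi. \tag{11}
$$

In a completed phase, let $E_i$ refer to the window in which $i$ passed. Part (c) and (11) give

$$
\sum_{i\in S}\frac{E_i}{\Lambda\sqrt{h_i}}\le C\sum_h\big(\sqrt h\,n_h+\sqrt{dn_h}\big)\le C\Phi. \tag{12}
$$

At level $\ell'$, the parameter $\eta_i=\sqrt{\kappa2^{\ell'}/h_i}$ satisfies

$$
\frac{\kappa}{\eta_i}=\epsilon_{\ell'}\sqrt{h_i},\qquad\eta_i\|\theta_i'-\theta_i\|_{\Sigma_{q_i}}^2\le\frac{\eta_iE_i}{k_{\ell'}}=\frac{\epsilon_{\ell'}E_i}{\Lambda\sqrt{h_i}}.
$$

Let $F_{\ell'}=\sum_Sb_i(\hat\theta_i)$ at level $\ell'$. Lemma 6, (11) and (12) give $F_{\ell'+1}\le F_{\ell'}/4+C\epsilon_{\ell'}\Phi$ for $\ell'<\ell$. Also $F_1\le n\le\sqrt2\epsilon_1\Phi$. Since $\epsilon_{\ell'}=\sqrt2\epsilon_{\ell'+1}$ and $\sqrt2/4<1$, induction gives $F_\ell\le C\epsilon_\ell\Phi$. The first inequality of Lemma 6 and (11) finish the proof. $\square$

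**Proof of Theorem 1.** We always have $R_i(T)\le2p_iT$. This gives (3) when $p_iT\le J$, so assume $p_iT>J$.

*Step 1: from a group to one user.* Fix a window and a pool at level $\ell$. Let $S$ be the set of members with weight vector $\theta_i$ at the start of the window.

Given the arrivals, exchanging two users of $S$ preserves the weight vectors and all earlier member sets of the pool. Each of the two supplied $3k_{\ell'}$ samples in each earlier window at level $\ell'$. The law of those samples depends only on the user's policy and weight vector. The pool starts symmetrically and treats users symmetrically, because Mix uses random orders. So the policies $(q_{i'})_{i'\in S}$ are exchangeable. When $i\in S$, Lemma 8 therefore gives

$$
\mathbb E[\Delta_i(q_i)\mid\text{arrivals}]\le C\epsilon_\ell\big(1+\sqrt{Jd/|S|}\big)+O(T^{-2}). \tag{13}
$$

*Step 2: thinning.* Let $Y$ be the set of $r_i$ users counted in the definition of $r_i$. Retain each visit of $i'\in Y$ independently with probability $p_i/p_{i'}$. Let $S'\subseteq Y$ consist of the users whose retained visits alone would have kept them in the pool. Then $S'\subseteq S$, and $i\in S'$ exactly when $i\in S$. The law of $S'$ is invariant under permutations of $Y$. Hence

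$$
\mathbb E\frac{\mathbf 1\{i\in S\}}{\sqrt{|S|}}\le\mathbb E\frac{\mathbf 1\{i\in S'\}}{\sqrt{|S'|}}=\frac{\mathbb E\sqrt{|S'|}}{r_i}\le\frac1{\sqrt{r_i}}, \tag{14}
$$

where $0/0=0$.

*Step 3: counting visits.* A binomial variable with mean $t$ lies in $[t/2-\Lambda,\,2t+\Lambda]$ except with probability $2e^{-\Lambda}$. This is the Chernoff bound with exponent $\pm1$. Let $\mathcal A$ be the event that this holds for the visit counts of user $i$ in all windows. For a truncated last window, require only the upper bound, with $t$ computed from the full length. The complement of $\mathcal A$ contributes $O(1/T)$ to the regret.

Fix a window of phase $s$, and put $t=p_i2^s$. Say that visits served by no pool are served at level 0. We claim that on $\mathcal A$, each level $\ell\ge0$ serves at most $65k_\ell$ of her visits in this window.

- Suppose $t\ge16k_{\ell+1}$. Then $s\ge\ell+1$, so the pool at level $\ell+1$ exists. In each of its earlier windows, at level $\ell'$, she made at least $8k_{\ell'}-\Lambda\ge6k_{\ell'}$ visits. She is thus still a member, and level $\ell$ serves at most $3k_{\ell+1}=6k_\ell$ visits.
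- Otherwise she makes at most $2t+\Lambda\le65k_\ell$ visits in total.

Moreover, a level $\ell\ge1$ serves her only if $3k_\ell<2t+\Lambda$, which implies $k_\ell<t$.

*Step 4: summation.* The event $\mathcal A$ and the level that serves each visit are determined by the arrivals. Each item list is independent of the arrivals and of the current policies. So the conditional expected regret of a visit served at level $\ell\geq 1$ is the left side of (13). The $O(T^{-2})$ terms total $O(1/T)$. By (13), (14) and Step 3, her remaining regret in the window is at most

$$
2\min\{65\Lambda,t\}+C\sum_{\ell\ge1:\,k_\ell<t}k_\ell\epsilon_\ell\big(1+\sqrt{Jd/r_i}\big)\le C\sqrt{\kappa\Lambda t}\,\big(1+\sqrt{Jd/r_i}\big).
$$

Here we used $k_\ell\epsilon_\ell=\sqrt{\kappa\Lambda k_\ell}$.

The last phase has $2^s\le T/J+2\le3T/J$. So the sum of $\sqrt t$ over all windows is at most $C\sqrt{Jp_iT}$. Multiplying by $B\le C(1+R)\sqrt\Lambda$ proves (3).

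For (4), use $R_i(T)\le2p_iT$ when $p_iT<1$. For the other users, $1+d/r_i\le2$ if $r_i>d$, and $1+d/r_i\le2d/r_i$ otherwise. The $a$-th most frequent user of a cluster has $r_i\ge a$. By Cauchy–Schwarz, the users of cluster $j$ with $r_i\le d$ therefore satisfy

$$
\sum_i\sqrt{p_i/r_i}\le\sqrt{p^j(1+\ln d)}. \tag{15}
$$

Summing over clusters proves (4). $\square$

## B Proofs in the Discussion Part

**Proof of Theorem 2.** We use Assouad's method. Let $d'\le d$. Let $\rho$ put mass $1-1/L$ on $0$ and mass $1/(Ld')$ on each of $e_1,\dots,e_{d'}$. Give a set $Y$ of users the common vector $\epsilon\sum_{a\le d'}\sigma_ae_a$, with independent uniform signs $\sigma_a$, and fix all other weight vectors. We claim that if

$$
\epsilon^2d'\le1\quad\text{and}\quad\epsilon^2p(Y)T\le d'/4,
$$

then each $i\in Y$ has regret at least $\epsilon p_iT/(4e)$ on average over the signs.

Item $e_a$ is offered with probability at most $1/d'$ per round. Flipping $\sigma_a$ therefore changes the law of the history by KL divergence at most $2\epsilon^2p(Y)T/d'\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$.

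In each round, independently of the past, user $i$ arrives with one copy of $e_a$ and $L-1$ zeros with probability at least $p_i/(ed')$. Averaged over $\sigma_a$, the learner then errs with probability at least $1/4$, at cost $\epsilon$. Summing over $a$ and over rounds proves the claim.

For the first sum, apply the claim to every cell, with independent signs, $d'=d$ and $\epsilon=\frac12\sqrt{d/(p^jT)}$. The average regret is at least $\sum_j\sqrt{dp^jT}/(8e)$.

For the second sum, take $d'=1$. Put user $i$ in class 0 if $p_iT\le1$, and in class $a\ge1$ if $4^{a-1}<p_iT\le4^a$. There are at most $2+\log_4T$ classes. In each cell, choose the class $a$ with the largest sum of $\phi(p_iT)$. Give each user of the cell the vector $\pm\epsilon e_1$, with $\epsilon=2^{-a-1}$ and independent signs. For $i$ in the chosen class, the claim applies to $Y=\{i\}$, and $\epsilon p_iT\ge\phi(p_iT)/4$. The average regret is at least $c\sum_i\phi(p_iT)/\ln(2T)$.

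The larger of the two bounds is at least half their sum. $\square$

**Proof of the facts on regularity.** Assume item regularity and fix a unit vector $v$. For the items $x_1,\dots,x_L$ of a list, let $Z_l=(v^\top x_l)^2-v^\top\Sigma v$. Then

$$
\mathbb E\max_lZ_l^2\le\int_0^\infty\min\{1,2Le^{-a/2\sigma^2}\}\,da=2\sigma^2(1+\ln2L)\le\lambda_x^2/3.
$$

So $|v^\top(\Sigma_\pi-\Sigma)v|\le0.6\lambda_x$ for every policy $\pi$, and $0.4\Sigma\preceq\Sigma_\pi\preceq1.6\Sigma$. Since $\mu_\pi\mu_\pi^\top\preceq\Sigma_\pi$, the distribution $\rho$ is $(4,0.4\lambda_x)$-regular.

The same display gives $\mathbb E(v^\top x)^4\le\frac43(v^\top\Sigma v)^2$, which extends to all $v$ by scaling. Average over $v\sim N(0,\Sigma^{-1})$ and use $\mathbb E\|\Sigma^{-1/2}x\|^4\ge d^2$. This yields $3d^2\le\frac43d(d+2)$, so $d=1$.

Finally, let $L=2$ and let $\rho$ be centrally symmetric. Negating both items exchanges the winner and the loser of the greedy rule. The winner and the loser thus have equal second moments, which sum to $2\Sigma$. Hence $\Sigma_q=\Sigma$, while $\Sigma_\pi\preceq2\Sigma$ for every $\pi$. $\square$

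**Proof of Theorem 3.** Take $J=1$, and let $q_i$ be greedy for $\hat\theta_i$ with uniform tie-breaking. Keep Estimate, and replace Test by the following rule. Put

$$
\omega=\sqrt{\frac{8d+20\Lambda}{k\lambda}},\qquad N_i=\big\{i'\in U:\|\tilde\theta_{\{i\}}-\tilde\theta_{\{i'\}}\|\le2\omega\big\}.
$$

Let $\bar\theta_i$ be the least-norm minimizer of $\sum_{i'\in N_i}Q_{i',2}$ over the unit ball. User $i$ becomes checked. She stores $\theta_i'$ if $Q_{i,3}(\bar\theta_i)-Q_{i,3}(\theta_i')>4\Lambda$, and $\bar\theta_i$ otherwise.

We work in the sign model. The events used below fail with probability $O(T^{-3})$ per pool and window.

Let $\bar E_i$ and $E_i^+$ be the squared $V_i$-norm errors of $\bar\theta_i$ and of the stored vector. Apply (8) to both candidates. If she stores $\bar\theta_i$, then $\bar E_i\le16E_i+64\Lambda$. If she stores $\theta_i'$, then $E_i\le16\bar E_i$. In both cases,

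$$
E_i^+\le16\min\{\bar E_i,\ E_i+4\Lambda\}. \tag{16}
$$

Let $S$ be the part of $i$'s cluster that lies in $U$, assumed nonempty, and let $k^*=16B^2(8d+20\Lambda)/(\lambda\gamma_i^2)$. By (5) and (9), every $\tilde\theta_{\{i'\}}$ is within $\omega$ of $\theta_{i'}$.

Suppose $k>k^*$. Then $4\omega$ is less than the rescaled gap $\gamma_i/B$, so $N_{i'}=S$ for all $i'\in S$. Also $k\lambda\ge4\Lambda$, so (5) gives $M_{i',2}\succeq V_{i'}/4$. Let $M=\sum_SM_{i',2}$ and $\zeta=\sum_S\zeta_{i',2}$, and let $\xi$ be the error of the common least-squares estimate. Its optimality and (7) give $\|\xi\|_M\le2\|\zeta\|_{M^{-1}}$. Lemma 10(b) then gives $\sum_S\bar E_{i'}\le32d+64\Lambda$.

Combining this with (16) and Lemma 7(a), we have for every $k$

$$
\sum_{i'\in S}E_{i'}^+\le C\Lambda\big(d+|S|\,\mathbf 1\{k\le k^*\}\big).
$$

A greedy policy for $\theta_{i'}+v$ has regret at most $2\sup_\pi|v^\top\mu_\pi|$. By regularity, for the stored vector this is at most $2\sqrt{\nu E_{i'}^+/k}$. Cauchy–Schwarz and the exchangeability in Step 1 now replace (13), for $\ell\ge2$, by

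$$
\mathbb E[\Delta_i(q_i)\mid\text{arrivals}]\le C\sqrt{\nu2^{-\ell}}\Big(\sqrt{d/|S|}+\mathbf 1\{k_\ell\le2k^*\}\Big)+O(T^{-2}).
$$

Steps 2 and 3 are unchanged. Levels 0 and 1 cost at most $C\min\{\Lambda,t\}$ per window, and $k^*\ge\Lambda$. A window with $t=p_i2^s$ thus costs at most

$$
C\sqrt{\nu\Lambda}\Big(\sqrt{dt/r_i}+\sqrt{\min\{t,k^*\}}\Big).
$$

Summing over the $O(\ln 2T)$ phases and multiplying by $B$ gives the individual bound. Users with $p_iT<1$ are covered by $R_i(T)\le2p_iT$.

For the total, users with $p_iT<1$ contribute at most 2 each. The others have $r_i\le T$, so (15) applies to them with $\ln T$ in place of $\ln d$. Take $\nu=4$ and $\lambda=0.4\lambda_x$. $\square$

**Proof of Theorem 4.** Let $k^\circ=\lceil17B^2(8d+20\Lambda)/(\lambda_x\gamma^2)\rceil$, and let $\ell^\circ$ be the least $\ell\ge1$ with $\sqrt{\kappa k_\ell}\ge k^\circ$. Then $\sqrt{\kappa k_{\ell^\circ}}\le\sqrt2k^\circ$. Run MCLUB, closing each pool after level $\ell^\circ$. Call a visit *surplus* if its number within the window exceeds $6k_{\ell^\circ}$.

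Serve the first $k^\circ$ surplus visits of a user with uniformly random items, as in Li et al. (2025), and compute her ridge estimate from them with regularizer $\Lambda I$. She joins the group of an earlier user whose estimate is within $\gamma/(2B)$ of hers, or else starts a new group. Her later surplus visits go to one copy of OFUL per group.

The arguments for (5) and (9) show that, with probability $1-O(T^{-3})$, all these estimates have error below $\gamma/(4B)$. The run then coincides with one in which users are grouped by their true clusters. For items and weight vector in the unit ball and 1-sub-Gaussian noise, OFUL has regret $\tilde O(d\sqrt n)$ over $n\le T$ rounds with probability $1-1/T$ (Abbasi-Yadkori et al., 2011, Theorem 3). By Jensen's inequality, these copies cost $\tilde O(\sum_jd\sqrt{p^jT})$ in expectation.

On $\mathcal A$, user $i$ has surplus visits only if $k_{\ell^\circ}\le Cp_iT$. Her uniform recommendations therefore cost at most $C\min\{k^\circ,\sqrt{\kappa p_iT}\}$.

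For the visits that are not surplus, Steps 1–4 apply with the sum over levels stopped at $\ell^\circ$, whose pool serves at most $6k_{\ell^\circ}$ visits per user and window. They give user $i$ regret

$$
\tilde O\Big(\sqrt{1+d/r_i}\,\min\big\{\sqrt{\kappa p_iT},\,k^\circ\big\}\Big).
$$

Summing with (15) and using $\kappa\le d$ finishes the proof. $\square$

**Proof of Theorem 5.** Put $t=T/n_u$ and $g=9A/\sqrt t\le1$. In the base instance all users have weight $-g$. In the $i$-th alternative, user $i$ has weight $+g$ instead. Let $R_i^0$ and $R_i^1$ be her regrets in these two instances.

In the base instance, recommending item 1 costs $g$ unless all items equal 1. So she receives item 1 at most $R_i^0/g+t2^{-L}\le R_i^0/g+1/8$ times in expectation. The KL divergence from the base instance to the alternative is thus at most $2gR_i^0+1/4$.

Suppose this quantity is at most $1/2$. Then the total variation is at most $1/2$. Both items are offered with probability at least $1/2$, and the two instances disagree on which is better for her. Hence $R_i^0+R_i^1\ge gt/4>2A\sqrt t$, which contradicts the hypothesis.

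Therefore $R_i^0\ge1/(8g)=\sqrt t/(72A)$ for every $i$. Summing over users proves the theorem. $\square$

## C Technical Lemmas

**Lemma 9.** *If $|U|\le T$, then in Mix, for every $a$ and every $S\subseteq U$,*

$$
\sum_{i\in S}\big(g_i(a)-G_i\big)\le\ln\frac1{W_0(a)}+|S|\ln(T+1)+1.
$$

**Proof.** User $i$ multiplies $W(a)$ by $1-\beta+\beta e^{g_i(a)-G_i}$. Bound this factor below by $\beta e^{g_i(a)-G_i}$ for $i\in S$, and by $1-\beta$ otherwise. The final weight is at most 1, and $(1-\beta)^T\ge1/e$. Taking logarithms gives the claim. $\square$

**Lemma 10.** *Let $\zeta\in\mathbb R^N$ satisfy $\mathbb Ee^{u^\top\zeta}\le e^{\|u\|_H^2/2}$ for all $u$, and let $t>0$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) For a fixed $u$, $\ u^\top\zeta\le\sqrt{2t}\,\|u\|_H$.*

*(b) If $H$ is invertible, $\ \|\zeta\|_{H^{-1}}^2\le2N+4t$.*

**Proof.** Part (a) is the Chernoff bound. For (b), integrate the hypothesis over a centered Gaussian $u$ with covariance $H^{-1}/2$. This gives $\mathbb Ee^{\|\zeta\|_{H^{-1}}^2/4}\le2^{N/2}$, and Markov's inequality applies. $\square$

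**Lemma 11** (Matrix Chernoff bound; a case of Tropp, 2012, Theorem 1.1). *Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with $\|X_a\|\le1/\Lambda$ and $\sum_a\mathbb EX_a=I$. Then $\frac12I\preceq\sum_aX_a\preceq2I$ with probability at least $1-2de^{-\Lambda/8}$.*
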